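# THE VANISHING HERMITE COEFFICIENTS OF THE EMPIRICAL PROCESS WITH AN APPLICATION TO BOUNDED STATISTICS

Claude

*Autonomous unpublished manuscript*

> Let $(X_j)$ be a stationary sequence of jointly Gaussian $N(0,1)$ variables and let $G$ be measurable. The Hermite expansion of the empirical process of $G(X_j)$ has coefficients $J_q(x)=E1\{G(X_1)\le x\}H_q(X_1)$. It is known that any finite number of them can vanish identically. We show that, for nondecreasing $\Omega$ and any nondegenerate marginal distribution, one can choose $G$ so that
> $$\sum_{1\le q\le N,\ J_q\not\equiv0}\frac1q\le\Omega(N)\quad\text{for all large }N$$
> if and only if $\sum_N e^{-4\Omega(N)}<\infty$. In logarithmic density, therefore, three quarters of the coefficients can vanish, and no more. If $G$ is continuous and nonconstant, the vanishing coefficients have density $\frac12$ when $G$ is even and density $0$ otherwise. We also characterize the sets of orders that can appear in the Wiener chaos expansion of a bounded statistic.

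*AMS subject classifications.* Primary 60G15, 42C10; secondary 62G30, 30B60.

*Key words and phrases.* Hermite rank, empirical process, Wiener chaos, Liapounov's theorem, gap theorems.

## 1. Introduction

It is a basic feature of long-range dependence that limit laws are decided by the vanishing of Hermite coefficients. Let $(X_j)$ be a stationary Gaussian sequence whose terms are distributed as $X\sim N(0,1)$, with density $\phi$. Let $G:\mathbf R\to\mathbf R$ be measurable and let $F$ be the distribution function of $G(X)$. The empirical process has the orthogonal expansion

$$\sum_{j\le n}\big(1\{G(X_j)\le x\}-F(x)\big)=\sum_{q=1}^\infty\frac{J_q(x)}{q!}\sum_{j\le n}H_q(X_j),\tag{1.1}$$

where $H_q$ is the monic Hermite polynomial and $J_q(x)=E1\{G(X)\le x\}H_q(X)$. The least $m$ with $J_m\not\equiv0$ is the Hermite rank. Dehling and Taqqu (1989) proved that the $m$th term dominates, uniformly in $x$, when the covariances vary regularly with exponent $-D$, $0<D<1/m$.

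In their Example 3 they used Liapounov's convexity theorem to remove any finite number of terms from (1.1). Dehling and Taqqu (1992) did the same with a continuous $G$. Later work has examined the stability of the rank [see Bai and Taqqu (2018)].

We want to know how much of the *whole* series can be removed. Symmetry removes half of it, since an even $G$ has no odd terms. It turns out that a measurable $G$ can remove exactly one further quarter, in logarithmic density, and that a continuous $G$ can remove no further positive proportion.

**DEFINITION.** The *Hermite spectrum* of the empirical process is
$$S(G)=\{q\ge1:J_q(x)\ne0\text{ for some }x\}.$$
Its complement in $\mathbf N=\{1,2,\dots\}$ is denoted by $Z(G)$.

For $A\subset\mathbf N$ put
$$\Lambda_A(t)=\sum_{q\in A,\ q\le t}\frac1q,\qquad A_\varepsilon=\{q\in A:q\equiv\varepsilon\bmod2\},\quad\varepsilon=0,1.$$
The *logarithmic density* of $A$ is $\lim\Lambda_A(N)/\log N$, and its *density* is $\lim\#(A\cap[1,N])/N$, when these limits exist. Functions equal almost everywhere are identified.

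**THEOREM 1.1.** *Let $\Omega:[1,\infty)\to\mathbf R$ be nondecreasing and let $F$ be a nondegenerate distribution function. There is a measurable $G$ such that $G(X)$ has distribution $F$ and*
$$\Lambda_{S(G)}(N)\le\Omega(N)\quad\text{for all large }N$$
*if and only if*
$$\sum_{N=1}^\infty e^{-4\Omega(N)}<\infty.\tag{1.2}$$

Continuity costs nothing when finitely many coefficients are to vanish. Here it changes the answer.

**THEOREM 1.2.** *Let $G$ be continuous and nonconstant. Then $S(G)$ has density $\frac12$ if $G$ is even, and density $1$ otherwise.*

The third theorem concerns the position of the vanishing coefficients. Although they can be numerous, they must thin out infinitely often.

**THEOREM 1.3.** (a) *Let $G$ be measurable and suppose that $S(G)_\varepsilon$ is not empty. Then there are infinitely many integers $p$ such that*
$$\#\{q\in Z(G)_\varepsilon:|q-p|\le R\}\le\frac{2R^2}{p}+4\log p\quad\text{for all }0<R\le p/6.\tag{1.3}$$

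(b) *Let $q_1<q_2<\cdots$ be positive integers with $\sqrt{q_{n+1}}-\sqrt{q_n}\to\infty$, and let $F$ be continuous. Then there is a measurable $G$ such that $G(X)$ has distribution $F$ and $Z(G)=\{q_1,q_2,\dots\}$.*

**EXAMPLE 1.** For $G(s)=s$ one has $J_q=-H_{q-1}\phi$, so $S(G)=\mathbf N$. The spectrum consists of the even integers for $G(s)=s^2$, and of the odd integers for $G(s)=\operatorname{sgn}s$.

**EXAMPLE 2.** Let $\beta\ge0$. There is a $G$ with $G(X)\sim N(0,1)$ and
$$\Lambda_{S(G)}(N)\le\tfrac14\log N+\beta\log\log N\quad\text{for all large }N$$
precisely when $\beta>\frac14$.

**REMARK.** The restrictions in these theorems belong to the classical theory of gaps. The function $\theta\mapsto P(G(X+\theta)\le x)$ is entire of order at most $2$, is bounded on the real line, and has Taylor coefficients $J_q(x)/q!$. The constant $\frac14$ is the one suggested by the gap theorems for such functions [see Pólya (1929) and Anderson and Binmore (1971)]. We deduce the necessity of (1.2) from a theorem of Fuchs (1946), whose method also underlies Lemma 4.2; related closure theorems are in Mandelbrojt (1952). Theorem 1.2 uses de Branges' extension of Beurling's gap theorem. Theorem 1.3(a) is of Fabry–Pólya type.

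The main point is that (1.2), which uses only boundedness, can be attained by indicators, and by all the level sets of one function at once. The infinite-dimensional Liapounov theorem of Kingman and Robertson (1968) does not give this. It can remove only $O(\sqrt N)$ of the first $N$ terms (see Section 3). We add high-frequency oscillations instead, as Nazarov and Olevskii (2018) did to construct indicators with a small Fourier spectrum; see also Kargaev (1982). The passage to the limit through points of continuity is borrowed from convex integration [see De Lellis and Székelyhidi (2009)].

*Structure of the paper.* Section 2 gives the applications. In Section 3 we prove a purification principle, which replaces Liapounov's theorem. Section 4 treats the coefficients of bounded functions. Theorem 1.1 is proved in Section 5, and Theorems 1.2 and 1.3 in Section 6.

## 2. Applications to prescribed sets and to bounded statistics

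The two notions of density lead to different constants.

**COROLLARY 1.** *If $G$ is nonconstant, then $\Lambda_{S(G)}(N)-\frac14\log N\to\infty$. The least possible logarithmic density of $S(G)$ is $\frac14$. The least possible density is $\frac12$.*

**PROOF.** Take $\Omega=\Lambda_{S(G)}$ in Theorem 1.1. The terms of (1.2) are monotone and summable, hence $o(1/N)$. This gives the first assertion, and Example 2 then gives the second.

Suppose that $S(G)$ has density $d$. Take $R=\eta p$ in (1.3), with $\eta$ small. The interval $[p-R,p+R]$ contains $(2d+o(1))R$ elements of $S(G)$, and by (1.3) it contains at least $(1-2\eta-o(1))R$. Thus $d\ge\frac12$. Equality holds for $G(s)=s^2$. □

**COROLLARY 2.** (a) *If $Z(G)$ contains an infinite arithmetic progression of odd integers, or all large primes, then $G$ is even.*

(b) *Let $q_n=2[n^\alpha]+n$. A nonconstant $G$ with $J_{q_n}\equiv0$ for all $n$ exists if $\alpha>2$, and does not exist if $1\le\alpha<2$.*

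**PROOF.** (a) For all large $p$, a progression violates (1.3) with $R=\sqrt p$. The primes violate it with $R=p/\log^2p$, because the prime number theorem with its classical error term gives $(2+o(1))p/\log^3p$ primes in the interval. So $S(G)$ has no odd element, and every set $\{G\le x\}$ is symmetric.

(b) For $\alpha>2$ apply Theorem 1.3(b). The $q_n$ alternate in parity. For $\alpha<2$, at least $cp^{1/\alpha-1/2}$ of each parity therefore lie within $\sqrt p$ of any large $p$. By (1.3), $S(G)$ is empty. □

**REMARK.** The case $\alpha=2$ is not settled here, and we do not have a description of all the sets $S(G)$.

For bounded variables a complete description is possible. Let $T$ be a bounded measurable function of $(X_j)$, for instance a U-statistic with a bounded kernel or the Kolmogorov–Smirnov statistic. Its *chaos spectrum* is the set of $q\ge1$ for which its projection on the $q$th Wiener chaos is nonzero. Call $S\subset\mathbf N$ *admissible* if, for each $\varepsilon=0,1$,
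$$S_\varepsilon=\varnothing\qquad\text{or}\qquad\sum_N\exp\{-4\Lambda_{S_\varepsilon}(N)\}<\infty.\tag{2.1}$$

**COROLLARY 3.** *A set $S\subset\mathbf N$ is the chaos spectrum of some bounded $T$ if and only if it is admissible.*

**PROOF.** Theorem 4.1 below proves this for functions of one Gaussian variable, so only the necessity remains. Let $p\in S_\varepsilon$. The $p$th chaos is the closed span of the variables $H_p(Y)$, where $Y$ is a linear combination of the $X_j$ with variance $1$. Choose $Y$ with $ETH_p(Y)\ne0$. Then $E(T\mid Y)$ is a bounded function of $Y$ whose spectrum contains $p$ and is contained in $S$. Theorem 4.1 gives the convergence in (2.1). □

## 3. The purification principle

Write $c_q(f)=Ef(X)H_q(X)$, and call $\{q\ge1:c_q(f)\ne0\}$ the spectrum of $f$. For $Z\subset\mathbf N$, let $\mathcal P_Z$ be the space of complex polynomials $P(\xi)=\sum_{q\in Z}a_q\xi^q$, with the norm
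$$\|P\|=\sup_{\xi\ge0}|P(\xi)|e^{-\xi^2/2}.$$
If $h=\sum a_qH_q$ is a finite sum and $P(\xi)=\sum a_q(i\xi)^q$, then
$$Eh(X)e^{i\xi X}=P(\xi)e^{-\xi^2/2},\qquad\text{so that}\qquad\|P\|\le E|h(X)|.\tag{3.1}$$

We say that $Z$ *has windows* if there are $\lambda_k\to\infty$ such that, for every $K$,
$$\sup\big\{|P(\xi)|e^{-\xi^2/2}:P\in\mathcal P_Z,\ \|P\|\le1,\ |\xi-\lambda_k|\le K\big\}\to0.\tag{3.2}$$

**THEOREM 3.1 (Purification principle).** *Suppose that $Z$ has windows.*

(a) *There is an even measurable $U$ such that $U(X)$ is uniform on $(0,1)$ and $Z(U)\supset Z$.*

(b) *If some bounded function has spectrum $\mathbf N\setminus Z$, there is a measurable $U$ such that $U(X)$ is uniform on $(0,1)$ and $Z(U)=Z$.*

**REMARK.** The Kingman–Robertson theorem requires that every set of positive measure support a bounded $f\neq0$ with $c_q(f)=0$ for $q\in Z$. Take such an $f$ supported in $[1,2]$. Let $y_\nu$ solve $y''-sy'+\nu y=0$ with initial data $(1,0)$ or $(0,1)$ at $s=0$. In both cases $\int fy_\nu\phi$ is a nonzero entire function of $\nu$ of growth $O(e^{C\sqrt{|\nu|}})$. It vanishes on $Z_0$ or $Z_1$, respectively. Jensen's formula then forces $\#(Z\cap[1,N])=O(\sqrt N)$. Our perturbations must therefore be allowed a small error on the whole line.

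**LEMMA 3.1.** *Assume (3.2), and let $w$ be real and continuous with compact support. There are bounded real functions $v_k$ with $c_q(v_k)=0$ for $q\in Z\cup\{0\}$ and*
$$\|v_k-w\cos(\lambda_k\,\cdot)\|_\infty\to0.$$
*If $w$ is even, they can be taken even.*

**PROOF.** We must show that the distance from $w\cos(\lambda_k\cdot)$ to a fixed subspace of $L^\infty$ tends to $0$. We may thus replace $w$ by a uniform approximation. After convolution with a Fejér kernel, we have $w(s)=\int_{-K}^K\theta(t)e^{its}dt$ with $\theta$ integrable.

By (3.1) and (3.2), there are $\eta_k\to0$ such that
$$|Eh(X)w(X)\cos(\lambda_kX)|\le\eta_kE|h(X)|$$
for every $h$ in the real span of $\{H_q:q\in Z\}$. By the Hahn–Banach theorem, the functional on the left is represented by a function $e_k$ with $\|e_k\|_\infty\le\eta_k$. The coefficients of $w\cos(\lambda_k\cdot)-e_k$ vanish on $Z$. Its mean tends to $0$ by the Riemann–Lebesgue lemma. Subtract the mean and, if $w$ is even, take the even part. □

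**PROOF OF THEOREM 3.1.** Let $\mathcal K$ be the set of laws $\mu$ of pairs $(X,V)$ such that $X\sim N(0,1)$, $V$ is uniform on $[0,1]$, and
$$E(H_q(X)\mid V)=0,\qquad q\in Z.$$
In case (a), require also that $(-X,V)$ have law $\mu$.

The marginals are fixed, so $\mu\mapsto Ea(X)g(V)$ is weakly continuous whenever $E|a(X)|<\infty$ and $g$ is continuous. Hence $\mathcal K$ is compact and metrizable. It is convex and contains the product law. The functional
$$\mathcal E(\mu)=E\big[E(V\mid X)^2\big]=\sum_{q\ge0}\frac{(EVH_q(X))^2}{q!}$$
is bounded and lower semicontinuous. Its points of continuity therefore form a residual subset of $\mathcal K$.

We claim that every $\mu\in\mathcal K$ is the limit of a sequence in $\mathcal K$ along which $\mathcal E$ tends to
$$\mathcal E(\mu)+\tfrac12E\big[\operatorname{Var}(V\mid X)^2\big].\tag{3.3}$$

Fix $n\ge2$ and put $\rho=1-1/n$. Divide $[0,1]$ into $n$ equal intervals $\Delta_i$ with midpoints $y_i$. Define
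$$p_i=T_\rho\big[P(V\in\Delta_i\mid X=\cdot)\big],\qquad T_\rho a(s)=Ea\big(\rho s+\sqrt{1-\rho^2}\,X\big).$$
The $p_i$ are continuous and nonnegative, and their sum is $1$. Since $T_\rho$ multiplies $c_q$ by $\rho^q$, we have $c_0(p_i)=1/n$ and $c_q(p_i)=0$ on $Z$. Put
$$\bar y=\sum_iy_ip_i,\qquad d=\sum_i(y_i-\bar y)^2p_i,\qquad w_i=\chi\,(y_i-\bar y)p_i.$$
Here $\chi$ is even and continuous with compact support, $0\le\chi\le1$, and $\chi=1$ on $[-n,n]$. Then
$$|w_i|\le p_i,\qquad\sum_iw_i=0,\qquad\sum_iy_iw_i=\chi d.$$

Apply Lemma 3.1 to $w_1,\dots,w_{n-1}$ to obtain $v_{i,k}$, and put $v_{n,k}=-\sum_{i<n}v_{i,k}$. For large $k$ the functions
$$\pi_{i,k}=\rho(p_i+v_{i,k})+(1-\rho)/n$$
are nonnegative, because the last term absorbs the uniform error. They sum to $1$, have mean $1/n$, and have vanishing coefficients on $Z$. In case (a) they are even.

Given $X=s$, select $\Delta_i$ with probability $\pi_{i,k}(s)$ and let $V$ be uniform on it. This defines $\mu_{n,k}\in\mathcal K$. Let $\mu_n$ be defined in the same way with all $v_{i,k}$ replaced by $0$. As $k\to\infty$, the Riemann–Lebesgue lemma gives
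$$\mu_{n,k}\to\mu_n,\qquad\mathcal E(\mu_{n,k})\to E\Big(\rho\bar y(X)+\frac{1-\rho}2\Big)^2+\frac{\rho^2}2E\big(\chi(X)d(X)\big)^2.$$
Now let $n\to\infty$. Since $T_\rho$ tends strongly to the identity in $L^2(\phi)$, we have $\mu_n\to\mu$, and $\bar y$ and $d$ converge in $L^2(\phi)$ to the conditional mean and variance of $V$ under $\mu$. A diagonal sequence proves the claim.

At a point of continuity of $\mathcal E$, (3.3) forces $\operatorname{Var}(V\mid X)=0$, that is, $V=U(X)$. This proves (a).

For (b), let $b$ be bounded with mean $0$ and spectrum $\mathbf N\setminus Z$. For small $\eta>0$, the law with density $1+\eta b(s)(y-\frac12)$ relative to the product law lies in $\mathcal K$. It satisfies $EVH_p(X)\ne0$ for every $p\in\mathbf N\setminus Z$. For each such $p$, the set $\{\mu:EVH_p(X)\ne0\}$ is thus open and nonempty, and it is dense by convexity. Baire's theorem gives a point of continuity of $\mathcal E$ in all these sets. □

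## 4. The coefficients of a bounded function

**THEOREM 4.1.** *A set $S\subset\mathbf N$ is the spectrum of a bounded measurable function on $\mathbf R$ if and only if it is admissible.*

We write $z=\sigma+i\tau$. The constants $C$ and $c$ are positive and may change from line to line.

**LEMMA 4.1.** *Let $M$ be analytic for $\sigma>0$, with $|M(z)|\le|1+z|^{-2}(\sigma/(2e))^{\sigma/2}$. Then*
$$M(z)=\int_0^\infty m(\xi)\xi^{z-1}d\xi,\qquad\text{where }|m(\xi)|\le e^{-\xi^2}.$$

**PROOF.** Put $m(\xi)=(2\pi)^{-1}\int M(\sigma+i\tau)\xi^{-\sigma-i\tau}d\tau$. By Cauchy's theorem this does not depend on $\sigma>0$. The choice $\sigma=2\xi^2$ gives the bound, and Fourier inversion in $\log\xi$ gives the representation. □

**LEMMA 4.2.** *Let $A\subset\mathbf N$, and let $\psi>0$ be nondecreasing on $[0,\infty)$ with $\log\psi-4\Lambda_A$ bounded. Suppose that*
$$I(p)=\int_0^\infty\frac{\psi(t)}{p^2+t^2}\,dt<\infty,\qquad p\ge1.$$
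*There is a constant $C$ such that, for all $P=\sum a_q\xi^q\in\mathcal P_A$ and all $p\in A$,*
$$|a_p|\le\Big(\frac{C\,I(p)}{\psi(p)}\Big)^{(p+1)/2}\|P\|.\tag{4.1}$$

**PROOF.** Put $n=p+1$ and $A'=\{q+1:q\in A,\ q\ne p\}$. The difference $\Lambda_{A'}-\Lambda_A$ is bounded by an absolute constant. Consider Fuchs' product
$$B(z)=\prod_{q\in A'}\frac{q-z}{q+z}\,e^{2z/q},\qquad\sigma>0.$$
A factor with $q\le2|z|$ has modulus at most $e^{2\sigma/q}$. For $q>2|z|$, the logarithm of the modulus is
$$-2\operatorname{Re}\sum_{k\ge1}\frac{(z/q)^{2k+1}}{2k+1}.$$
Since $|\cos l\theta|\le l|\cos\theta|$ for odd $l$, this is at most $3\sigma|z|^2/q^3$ in absolute value. The sum over $q>2|z|$ is at most $C\sigma$. Also
$$\prod_{1\le q\le2n,\ q\ne n}\frac{|q-n|}{q+n}\ge\frac{(n-1)!\,n!}{(3n)^{2n}}\ge e^{-Cn}.$$
With constants independent of $p$, we obtain
$$|B(z)|\le(C_1\psi(|z|))^{\sigma/2},\qquad|B(n)|\ge(c\psi(p))^{n/2}.$$

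Let $\Pi$ be analytic for $\sigma>0$, with real part the Poisson integral of $\psi(|t|)$. The set $\{it:|t|\ge|z|\}$ has harmonic measure $\frac12$ at $z$. Hence
$$\operatorname{Re}\Pi(z)\ge\tfrac12\psi(|z|),\qquad\operatorname{Re}\Pi(n)=\frac2\pi nI(n)\le nI(p).$$
Put $a=1/I(p)$ and
$$M(z)=(1+z)^{-2}B(z)\,a^{z/2}e^{-2C_1a\Pi(z)}.$$
With $y=C_1a\psi(|z|)$, we have
$$|1+z|^2|M(z)|\le y^{\sigma/2}e^{-y}\le(\sigma/(2e))^{\sigma/2}.$$
So Lemma 4.1 applies. Since $M$ vanishes on $A'$,
$$|a_pM(n)|=\Big|\int_0^\infty P(\xi)m(\xi)\,d\xi\Big|\le2\|P\|.$$
Finally $|M(n)|\ge(c\psi(p)/I(p))^{n/2}$, which gives (4.1). □

**LEMMA 4.3.** *Let $|f|\le1$ and $\varepsilon\in\{0,1\}$. There is a function $\Phi$, analytic for $\sigma>\frac12$, such that $c_q(f)=i^q\Phi(q)$ for $q\in\mathbf N_\varepsilon$ and*
$$|\Phi(z)|\le C|z|(\sigma/e)^{\sigma/2},\qquad\sigma\ge1.\tag{4.2}$$

**PROOF.** Define $k_z$ by its Fourier transform,
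$$\hat k_z(\xi)=\int k_z(s)e^{i\xi s}ds=(\operatorname{sgn}\xi)^\varepsilon|\xi|^ze^{-\xi^2/2}.$$
For $\sigma>\frac12$, both $\hat k_z$ and its derivative in $\xi$ are analytic functions of $z$ with values in $L^2(\mathbf R)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|k_z\|_1\le\|\hat k_z\|_2+\|\hat k_z'\|_2\le\Gamma(\sigma+\tfrac12)^{1/2}+|z|\Gamma(\sigma-\tfrac12)^{1/2}+\Gamma(\sigma+\tfrac32)^{1/2}.$$
Thus $\Phi(z)=\int f(s)k_z(s)\,ds$ is analytic, and Stirling's formula gives (4.2). By (3.1), $H_q\phi=i^qk_q$ for $q\in\mathbf N_\varepsilon$. □

**LEMMA 4.4.** *Let $|f|\le1$, $p\ge2$ and $0<R\le p/6$. Let $n$ be the number of $q\equiv p\bmod2$ with $|q-p|\le R$ and $c_q(f)=0$. Then*
$$\frac{|c_p(f)|}{\sqrt{p!}}\le Cp\exp\Big(\frac{2R^2}p-n\Big).$$

**PROOF.** We may assume $c_p(f)\ne0$. Take $\Phi$ for the parity of $p$ and put
$$\Psi(z)=\Phi(z)(p/e)^{-p/2}p^{-(z-p)/2}.$$
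Then $|\Psi(p)|\ge|c_p(f)|/\sqrt{p!}$. The second derivative of $\frac\sigma2\log(\sigma/e)$ is at most $1/p$ for $\sigma\ge p/2$. So (4.2) gives
$$\log|\Psi(z)|\le\log(Cp)+\frac{(\sigma-p)^2}{2p},\qquad|z-p|\le p/2.$$
Apply Jensen's formula on the circle $|z-p|=eR$. The last term has mean $e^2R^2/(4p)\le2R^2/p$, and each of the $n$ zeros contributes at least $1$. □

**PROOF OF THEOREM 4.1.** We use the following theorem of Fuchs (1946). If $0<b_1<b_2<\cdots$, $\inf(b_{n+1}-b_n)>0$ and
$$\int_1^\infty\exp\Big(2\sum_{b_n<r}\frac1{b_n}\Big)\frac{dr}{r^2}=\infty,\tag{4.3}$$
then the functions $t^{b_n}e^{-t}$ are complete in $L^2(0,\infty)$.

Let $|f|\le1$ have spectrum $S$, with $S_\varepsilon\ne\varnothing$. The function $\Phi$ of Lemma 4.3 is not identically $0$. Since $((\sigma+1)/e)^{(\sigma+1)/2}\le C(2\sigma/e)^{\sigma/2}$, Lemma 4.1 applies to
$$M(z)=c\,2^{-z}(1+z)^{-3}\Phi(z+1).$$
We get $m\ne0$ with $\int m(\xi)\xi^{q-2}d\xi=0$ for $q\in\mathbf N_\varepsilon\setminus S$, $q>3$. Substitute $t=\xi^2/2$. The nonzero function $m(\sqrt{2t})e^t$ lies in $L^2(0,\infty)$ and is orthogonal to $t^{(q-3)/2}e^{-t}$ for these $q$.

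The integral in (4.3) must therefore converge for the exponents $(q-3)/2$; this is trivial if they are finite in number. For these exponents,
$$2\sum_{b_n<r}\frac1{b_n}=2\log r-4\Lambda_{S_\varepsilon}(r)+O(1).$$
This proves (2.1).

Conversely, let $S$ be admissible and $p\in S_\varepsilon$. By (2.1), Lemma 4.2 applies to $A=(\mathbf N_\varepsilon\setminus S)\cup\{p\}$ with $\psi=e^{4\Lambda_A}$. By (3.1), the functional $\sum_{q\in A}a_qH_q\mapsto a_p$ is bounded in $L^1(\phi)$. It is thus represented by a bounded function. The part of that function of parity $\varepsilon$ has spectrum contained in $S$, and has $c_p=1$.

In the Banach space of bounded functions with spectrum contained in $S$, each set $\{c_p\ne0\}$, $p\in S$, is therefore open and dense. These sets have a common point. □

## 5. Proof of Theorem 1.1

If $F$ is nondegenerate, some $1\{G\le x\}$ is nonconstant. Its spectrum is nonempty, admissible and contained in $S(G)$. Hence $\sum_N\exp\{-4\Lambda_{S(G)}(N)\}<\infty$, and (1.2) is necessary.

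Now assume (1.2). We construct a large set of even integers that has windows.

*Step 1. A majorant.* The numbers $\alpha_j=2^je^{-4\Omega(2^j)}$, $j\ge0$, are summable by Cauchy's condensation test. Choose a summable sequence $\alpha_j'>0$ with $\alpha_j'/\alpha_j\to\infty$. Choose $j_1<j_2<\cdots$ with $\sum_{j>j_k}\alpha_j'\le4^{-k}/2$. Let $\beta_j=\alpha_j'+4^{-k}$ if $j=j_k$, and $\beta_j=\alpha_j'$ otherwise. Then
$$\sum_{j>j_k}\beta_j\le\beta_{j_k}.\tag{5.1}$$
Define
$$\omega(t)=\sum_j\beta_j\frac{2^j}{4^j+t^2},\qquad\psi(t)=t^2\omega(t),\qquad t\ge1,$$
and put $\psi(t)=\psi(1)$ for $t<1$. The function $\omega$ is decreasing and integrable, and $\psi$ is nondecreasing. On $[2^j,2^{j+1}]$ we have $\omega(t)e^{4\Omega(t)}\ge\beta_j/(5\alpha_j)$. Hence
$$4\Omega(t)+\log\omega(t)\to\infty.\tag{5.2}$$

Let $R$ be one of the numbers $R_k=2^{j_k}$. The terms with $j\le j_k$ contribute at most $2R\omega(R)$ to $\int_R^\infty\omega$. By (5.1), the others contribute at most $\frac\pi2\beta_{j_k}\le\pi R\omega(R)$. Therefore
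$$I(R)\le\frac{\psi(R)}R+\int_R^\infty\omega(t)\,dt\le\frac{7\psi(R)}R.$$
The ratio $I/\psi$ is decreasing. For $1\le q\le R$ we also have $\psi(q)\ge(q/R)^2\psi(R)$ and $I(q)\le(R/q)^2I(R)$. Thus
$$\frac{I(q)}{\psi(q)}\le\frac7R\max\{1,(R/q)^4\},\qquad q\ge1.\tag{5.3}$$

*Step 2. A set of exponents.* Run through the positive even integers in order, and put $q$ into $A$ when $4\Lambda_A(q-1)<\log\psi(q)$. Let $d_q=\log\psi(q)-4\Lambda_A(q)$. For even $q\ge4$,
$$0\le\log\psi(q)-\log\psi(q-2)\le\frac4{q-2}.$$
If $q\notin A$, then $d_{q-2}\le d_q\le0$. If $q\in A$, then
$$-\frac4q<d_q\le d_{q-2}+\frac4{q-2}-\frac4q.$$
It follows that $\log\psi-4\Lambda_A$ is bounded. So Lemma 4.2 applies to $A$ and $\psi$, with a constant that we call $C_0$. Moreover,
$$4\Lambda_{2\mathbf N\setminus A}(t)=-\log\omega(t)+O(1).\tag{5.4}$$

*Step 3. Opening the windows.* Put $\eta=1/(112C_0)$, and choose $0<\delta<1/e$ with $4\delta\log(1/\delta)\le\eta/4$. Let $R=R_k$ be so large that $\eta R\ge1$. Let $P=\sum a_q\xi^q\in\mathcal P_A$ have $\|P\|\le1$ and no exponent in $(\delta R,R)$.

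For $\sqrt{\eta R}\le\xi\le2\sqrt{\eta R}$ we have $7C_0\xi^2/R\le\frac14$. By (4.1) and (5.3),
$$|a_q|\xi^q\le|a_q|\xi^{q+1}\le2^{-q}\max\{1,(R/q)^{4q}\}.$$
The maximum equals $1$ for $q\ge R$, and is at most $e^{\eta R/4}$ for $q\le\delta R$. Summing over $q$ gives
$$|P(\xi)|e^{-\xi^2/2}\le e^{-\eta R/4},\qquad\sqrt{\eta R}\le\xi\le2\sqrt{\eta R}.\tag{5.5}$$

Let $Z$ be obtained from $A$ by deleting the blocks $(\delta R_k,R_k)$ for $k$ in an infinite subsequence. By (5.5), $Z$ has windows, centered at the corresponding points $\frac32\sqrt{\eta R_k}$. Each deletion increases the left side of (5.4) by at most a fixed constant, and only for $t>\delta R_k$. By (5.2), the subsequence can be taken so sparse that
$$\Lambda_{2\mathbf N\setminus Z}(t)\le\Omega(t)\quad\text{for all large }t.$$

Take $U$ from Theorem 3.1(a). Since $U$ is even, $S(U)\subset2\mathbf N\setminus Z$. Let $G=F^{-1}\circ U$, where $F^{-1}$ is the quantile function. Then $G(X)$ has distribution $F$, and $\{G\le x\}=\{U\le F(x)\}$. Hence $S(G)\subset S(U)$. □

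## 6. Proofs of Theorems 1.2 and 1.3

We need the following result [de Branges (1968), Theorem 63]. Let $W\ge1$ be a function on $\mathbf R$ such that $\log W$ is uniformly continuous and
$$\int\frac{\log W(\xi)}{1+\xi^2}\,d\xi=\infty.\tag{6.1}$$
If a finite signed measure $\nu$ satisfies $\int W\,d|\nu|<\infty$ and its Fourier transform vanishes on an interval, then $\nu=0$.

**PROOF OF THEOREM 1.2.** The set $S(G)_1$ is empty exactly when $G$ is even. If $S(G)_0$ were empty, every $1\{G\le x\}$ would have a constant even part, and $F$ would take only the values $0,\frac12,1$. This is impossible for a continuous nonconstant $G$. It is therefore enough to show that $Z(G)_\varepsilon$ has density $0$ whenever $S(G)_\varepsilon\ne\varnothing$.

Choose $l\in\mathbf N_\varepsilon$ and $x$ with $J_l(x)\ne0$. The set $\{G\le x\}$ is closed, so its boundary and the reflection of its boundary are nowhere dense. The part of $1\{G\le x\}$ of parity $\varepsilon$ is thus constant on some open interval $O$. Subtract this constant and call the result $f$. Then $|f|\le1$, $f=0$ on $O$, and $c_l(f)\neq0$. Also $c_q(f)=0$ for $q\in Z(G)_\varepsilon$ and for all $q\ge1$ of the other parity.

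Choose a smooth $\theta$ with compact support in $O$ and $c_l(\theta)\ne0$. The numbers $c_q(\theta)/\sqrt{q!}$ decay faster than every power of $q$. Hence
$$u(t,s)=\sum_{q\ge0}\frac{c_q(\theta)}{q!}H_q(s)\cos(t\sqrt q)$$
is a smooth solution of $u_{tt}=u_{ss}-su_s$ with initial data $(\theta,0)$. This equation has propagation speed $1$, so $u(t,\cdot)$ is supported in $O$ for small $|t|$. The finite measure
$$\nu=\sum_{q\ge0}\frac{c_q(f)c_q(\theta)}{q!}\cdot\frac{\delta_{\sqrt q}+\delta_{-\sqrt q}}2$$
is nonzero. Its Fourier transform is $Ef(X)u(t,X)$, which vanishes near $t=0$.

Suppose that $Z(G)_\varepsilon$ does not have density $0$. Then there are $\kappa>0$ and integers $Q_k$ with $Q_{k+1}>4Q_k$ such that $[Q_k,2Q_k]$ contains at least $\kappa Q_k$ of its elements. Fix an integer $L\ge\max(6,4/\kappa)$. Some subinterval $I_k$ of length $Q_k/L$ contains at least $\kappa Q_k/L$ of them. Lemma 4.4, with $R=Q_k/L$, gives
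$$\frac{|c_p(f)|}{\sqrt{p!}}\le CQ_k\exp\Big(-\frac{\kappa Q_k}{2L}\Big)\quad\text{for all integers }p\in I_k.\tag{6.2}$$

The intervals $I_k'=\{\sqrt t:t\in I_k\}$ are disjoint. Each lies in $[\sqrt{Q_k},\sqrt{2Q_k}]$ and has length at least $c\sqrt{Q_k}$. Let $\log W(\xi)$ be the distance from $\xi$ to the complement of their union. This function is Lipschitz, and each $I_k'$ contributes at least a fixed positive amount to the integral in (6.1).

On $I_k'$ we have $W\le e^{\sqrt{Q_k}}$, so (6.2) gives $\int W\,d|\nu|<\infty$. By de Branges' theorem $\nu=0$, a contradiction. □

**PROOF OF THEOREM 1.3.** (a) Choose $x$ so that the part $f$ of $1\{G\le x\}$ of parity $\varepsilon$ is nonconstant. It takes at most three values. If $\sum q\,c_q(f)^2/q!$ were finite, $f$ would have a weak derivative in $L^2(\phi)$. It would then be continuous, and hence constant.

So there are infinitely many $p\in\mathbf N_\varepsilon$ with $|c_p(f)|\ge p^{-2}\sqrt{p!}$. For these $p$, Lemma 4.4 bounds the left side of (1.3) by $2R^2/p+3\log p+C$. This gives (1.3) when $p$ is large.

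(b) Let $Z=\{q_1,q_2,\dots\}$. Then $\sum1/q_n<\infty$, so $\mathbf N\setminus Z$ is admissible. By Theorem 4.1 it is the spectrum of a bounded function.

We show that $Z$ has windows. For $\xi>0$ put
$$g_n(\xi)=(\xi/\sqrt{q_n})^{q_n}e^{-(\xi^2-q_n)/2}.$$
This function attains its maximum $1$ at $\sqrt{q_n}$, and $(\log g_n)''\le-1$. Therefore
$$g_n(\xi)\le e^{-(\xi-\sqrt{q_n})^2/2}.\tag{6.3}$$
By the hypothesis on the $q_n$, there is an $n_0$ such that
$$\sum_{j\ge n_0,\ j\ne n}g_j(\sqrt{q_n})\le\tfrac12\quad\text{for all }n\ge n_0.$$

Let $P\in\mathcal P_Z$ have $\|P\|\le1$, and write $P(\xi)e^{-\xi^2/2}=\sum b_ng_n(\xi)$. Lemma 4.2 with $\psi=1$ gives $\sum_{n<n_0}|b_n|\le C$. Let $n\ge n_0$ maximize $|b_n|$. Evaluation at $\sqrt{q_n}$ gives $|b_n|\le1+C+\frac12|b_n|$. Thus all the $b_n$ are bounded independently of $P$. By (6.3), condition (3.2) holds with $\lambda_k=(\sqrt{q_k}+\sqrt{q_{k+1}})/2$.

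Take $U$ from Theorem 3.1(b) and put $G=F^{-1}\circ U$. Since $F$ is continuous, it takes every value in $(0,1)$. Hence $Z(G)=Z(U)=Z$. □
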